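\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eop}{\hspace*{\fill}$\square$}
\allowdisplaybreaks

\begin{document}

\title{Short Proofs of Steady State Repulsion and of the\\
Fluid Limit in a Spatial File Sharing Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the two theorems of Baccelli, Mathieu and Norros
on their spatial model of peer-to-peer file sharing. In this model, peers
arrive as a Poisson process, have exponential file sizes, and serve each
other at a rate that depends on their distance. We work on a torus or on
the plane, in any translation invariant steady state of finite density;
the existence of such a state is assumed. The repulsion theorem is
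obtained, for an arbitrary bit rate function, from the zero mean drift of
one centered potential. No Palm calculus at birth or death epochs is
involved. A second potential gives the fluid limit theorem, whose original
proof is only a sketch, without any analysis of the time dependent system.
For this theorem the bit rate function must be integrable, almost
everywhere continuous and bounded away from zero near the origin, as it is
for TCP and UDP.
\end{abstract}

\section{Introduction}

When the throughput of a peer-to-peer (P2P) connection is set by the
network rather than by the access links, performance depends on where the
peers are. Baccelli, Mathieu and Norros \cite{BMN} described this
situation by a spatial birth and death process. They compared its mean
latency $W_o$ with the value $W_f$ obtained by treating the peers as a
uniform fluid.

Their main theorem is a repulsion property: in the steady state, the mean
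rate of a typical peer is at most the mean rate available at a typical
location. It implies that $M=W_o/W_f$ is at least $1$. Their second
theorem asserts that $M$ tends to $1$, and that the latency becomes
exponential, when peers have many neighbors. We derive both from the fact
that a stationary quantity gains at births, on average, what it loses at
deaths.

\subsection{Contributions}

All results concern translation invariant steady states of finite density,
on a torus or on the plane, with Poisson arrivals and exponential file
sizes.

{\bf A short proof of repulsion.}
Take the sum of the bit rates of all pairs of peers, and subtract the mean
rate $\mu_o$ once for each peer. When a peer leaves, this potential drops
by the excess of that peer's rate over $\mu_o$. The excesses average to
zero, and peers with a larger excess leave faster. So departures push the
potential down on average, and arrivals must push it up. This says that a
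newcomer gets at least $\mu_o$ on average, which is the theorem. On the
torus, where \cite{BMN} proves the result, the whole computation is
Equation \eqref{eq:key}. The plane requires one more exchange of sums. The
bit rate function need not be bounded, monotone or of finite range.

{\bf A complete proof of the fluid limit.}
The same balance, applied to a function of the number of peers in one
small ball, gives an explicit upper bound on $M$. This bound tends to $1$
for every bit rate function that is integrable, almost everywhere
continuous and bounded away from zero near the origin. The unbounded TCP
function is included. The exponential law of the latency then follows in
a few lines.

\subsection{Related Work}

The proof of repulsion in \cite{BMN} applies the rate conservation
principle to the population and to the total rate. It introduces the Palm
probabilities at birth epochs and at death epochs, evaluates the former by
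PASTA and the latter by Papangelou's theorem, and arrives at a ratio of
spatial Palm moments. The idea of balancing the total rate comes from that
proof, and our identity \eqref{eq:var} is equivalent to the one reached
there. What we change is the route. The two temporal Palm probabilities,
PASTA and Papangelou's theorem are not needed, and centering the potential
makes the sign visible at once.

The same authors \cite{BMN2} later constructed the steady state in $\R^d$
for bounded, non-increasing, integrable rate functions, and proved
repulsion for it (their Theorems 7 and 9). Balance equations for moment
measures appear in \cite{BMN} and in \cite[Theorem 8]{BMN2}. Our relation
\eqref{eq:pair} is an integrated form of the second order equation; we
prove it directly. Sankararaman and Baccelli \cite{SB} established the
opposite effect, clustering, in a wireless model where neighbors slow each
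other down.

For the fluid limit, \cite{BMN} sketches an argument for bounded rate
functions. Space and time are discretized, a law of large numbers leads to
an integro-differential equation, and the fluid density is seen to be one
of its equilibria. To complete that argument, one would also have to show
that the steady states concentrate on this equilibrium. The theorem is
restated with an informal justification in \cite{BMNV}. We know of no
complete earlier proof.

Setting the mean drift of a test function to zero is a classical way of
bounding queues, see Eryilmaz and Srikant \cite{ES}. Arguments of this
kind are used for infinite networks in \cite{SBF,SS}. The symmetrization
in our second proof is modeled on that of Boltzmann's $H$-theorem, with a
bounded function in place of the logarithm.

\section{A Two-Site Toy Example}

The following deterministic example explains the choice of the second
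potential. Two sites hold amounts $u$ and $v$ of fluid. Each is fed at
unit rate and is served by the other site only, so that
$\dot u=\dot v=1-uv$. Every point of the curve $uv=1$ is an equilibrium.
On this curve the mean amount $(u+v)/2$ is at least $1$, as repulsion
predicts, but it can be arbitrarily large.

For $u,v\ge0$, put
\[
h(u)=\frac{u-1}{u+1},\qquad J(u,v)=\frac{(uv-1)^2}{(1+u)(1+v)}.
\]
Reducing to a common denominator gives
\begin{equation}\label{eq:hJ}
\bigl(h(u)+h(v)\bigr)(uv-1)=2J(u,v).
\end{equation}
Hence $\int_0^u h+\int_0^v h$ decreases at speed $2J(u,v)$. This potential
forces the product of two interacting densities towards $1$. In the
spatial model, unlike in this example, all the locations of a small region
interact with one another. If all products there are close to $1$, so is
the square of the average density.

\section{The Spatial P2P Model}

\subsection{Dynamics}

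The domain $D$ is the plane or a flat square torus. We write $\|x\|$ for
the distance from $x$ to the origin and $|B|$ for the area of $B$. Peers
arrive as a Poisson process of intensity $\lambda>0$ on $D\times\R$. Each
peer $p$ stays where it arrived, and leaves once it has received $F_p$
bits. The $F_p$ are independent of each other and of the arrivals, and are
exponential with mean $F$.

Let $f:(0,\infty)\to[0,\infty)$ be measurable, and abbreviate $f(\|x\|)$
to $f(x)$. In a configuration $\Phi$, the download rate at a location $x$,
whether occupied or not, is
\[
A(x)=\sum_{y\in\Phi\setminus\{x\}}f(x-y).
\]
We set $\gamma=\int_D f(x)\,dx$, and we denote by $\Phi(B)$ the number of
peers in $B$.

\subsection{Examples of Bit Rate Functions}

The two main cases in \cite{BMN} are
\begin{align*}
\text{TCP:}\quad f(r)&=(C/r)\,1_{r\le R}, & \gamma&=2\pi CR,\\
\text{UDP:}\quad f(r)&=C\,1_{r\le R}, & \gamma&=\pi CR^2,
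\end{align*}
where a torus is taken to have side at least $2R$.

More generally, we call $f$ {\em regular} if $\gamma<\infty$, if $f$ is
almost everywhere continuous, and if $f\ge c$ on $(0,R)$ for some
$c,R>0$. On a torus, we decrease $R$ if necessary so that the side is at
least $2R$. Regularity is used for Theorem~\ref{thm:fluid} only.

\subsection{Mathematical Assumptions}

Because file sizes are exponential, the configuration $\Phi_t$ evolves as
a spatial birth and death process. This means that, given its past, births
have intensity $\lambda\,dz\,dt$, a peer at $x$ dies with intensity
$A(x)/F$, and no two events are simultaneous.

By a {\em steady state} we mean such a system, defined at all times, whose
law is invariant under time shifts and translations of $D$, and whose peer
density $\beta_o$ is positive and finite. As in \cite{BMN}, the theorems
are statements about a given steady state. For existence, see
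\cite[Proposition 1]{BMN} on the torus and \cite{BMN2} on the plane (the
latter does not cover the TCP function). Our proofs use neither these
results nor uniqueness or ergodicity.

Write $\Phi=\Phi_0$. The Palm expectation $\E_0$ is defined by Campbell's
formula \cite{DVJ}: for measurable $G\ge0$,
\[
\E\sum_{x\in\Phi}G(x,\Phi-x)=\beta_o\int_D\E_0\,G(x,\Phi)\,dx.
\]
Under $\E_0$ we write $A$ for $A(0)$. The mean rate of a typical peer is
$\mu_o=\E_0A$. The mean rate at a fixed location $z$ is
$\E A(z)=\beta_o\gamma$.

\section{Mathematical Analysis}

\subsection{Balance of Gains and Losses}

Let $X(\Phi)\ge0$ be either a non-decreasing function of the number of
peers in a bounded set, or a sum over pairs of peers of non-negative
weights that depend on the two positions. If $\E X(\Phi)<\infty$, then
\begin{multline}\label{eq:bal}
\lambda\int_D\E\bigl[X(\Phi\cup\{z\})-X(\Phi)\bigr]dz\\
=\E\sum_{x\in\Phi}\frac{A(x)}{F}
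\bigl[X(\Phi)-X(\Phi\setminus\{x\})\bigr].
\end{multline}
Indeed, over the time interval $(0,1]$,
\[
X(\Phi_0)+\text{gains at births}=X(\Phi_1)+\text{losses at deaths}.
\]
In the first case there are finitely many jumps, and in the second the
equality holds pair by pair. Take expectations and cancel
$\E X(\Phi_0)=\E X(\Phi_1)$. By the definition of the intensities, what
remains is \eqref{eq:bal}. The relation extends to linear combinations of
such functions, provided that its left side is finite for each of them.

For $X=\Phi(B)$, with $B$ a ball, it gives
\begin{equation}\label{eq:peer}
\beta_o\mu_o=\lambda F.
\end{equation}
In particular, $0<\mu_o<\infty$.

\subsection{Fluid as a Bound}

\begin{thm}[Repulsion]\label{thm:rep}
For every bit rate function $f$ and every steady state, on a torus or on
the plane,
\begin{equation}\label{eq:rep}
\E\sum_{x\in\Phi}f(\|x\|)\ \ge\
\E_0\sum_{x\in\Phi\setminus\{0\}}f(\|x\|).
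\end{equation}
If $\gamma<\infty$, the difference of the two sides is
\begin{equation}\label{eq:var}
\beta_o\gamma-\mu_o=\frac{\Var_0(A)}{\mu_o}.
\end{equation}
\end{thm}

Appendix~\ref{app:rep} contains the proof.

Suppose now that $\gamma<\infty$. Let $T$ be the latency of a typical
arriving peer. Its mean is $W_o=\beta_o/\lambda$ by Little's law. The
fluid approximation of \cite{BMN} replaces $\mu_o$ by $\beta_o\gamma$ in
\eqref{eq:peer}, which leads to the definitions
\[
\beta_f=\sqrt{\frac{\lambda F}{\gamma}},\qquad
W_f=\frac{\beta_f}{\lambda},\qquad
M=\frac{W_o}{W_f}=\frac{\beta_o}{\beta_f}.
\]

\begin{cor}\label{cor:M}
In every steady state with $\gamma<\infty$,
$M^2=1+\Var_0(A)/\mu_o^2$. In particular, $M\ge1$.
\end{cor}

\emph{Proof of corollary:} By \eqref{eq:peer},
$M^2=\beta_o\gamma/\mu_o$. Divide \eqref{eq:var} by $\mu_o$.\eop

\subsection{Fluid as a Limit}

For TCP and UDP, the fluid approximation gives each peer
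$N_f=\pi R^2\beta_f$ neighbors.

\begin{thm}[Fluid limit]\label{thm:fluid}
Consider a sequence of steady states such that either
\begin{itemize}
\item[(a)] $f$ is the TCP or the UDP function, $D$ is the plane or a torus
of side at least $2R$, and $N_f\to\infty$; or
\item[(b)] $D$ and a regular $f$ are fixed, and $\lambda F\to\infty$.
\end{itemize}
Then $M\to1$, and $T/W_f$ converges in law to the exponential distribution
of mean $1$.
\end{thm}

This is proved in Appendix~\ref{app:fluid}, through the explicit bounds
\eqref{eq:bound} and \eqref{eq:lat}. In case (a), all the parameters,
including the size of the torus, may vary along the sequence.

\section{An Extension of the Basic Model}

The proof of \eqref{eq:rep} only needs peers with a higher rate to leave
at least as fast. Suppose that the death intensity is $\psi(A(x))$, where
$\psi:[0,\infty)\to[0,\infty)$ is non-decreasing, and consider a steady
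state with $\gamma$ and $\mu_o$ finite. With this intensity, the
computations of Appendix~\ref{app:rep} give
\begin{align*}
\lambda(\beta_o\gamma-\mu_o)
&=\beta_o\E_0\bigl[\psi(A)(A-\mu_o)\bigr]\\
&=\beta_o\E_0\bigl[(\psi(A)-\psi(\mu_o))(A-\mu_o)\bigr].
\end{align*}
As in Chebyshev's association inequality, the last product is
non-negative, so \eqref{eq:rep} still holds. Examples are abandonment at
rate $a$, where $\psi(A)=A/F+a$, and a cap $U$ on the download rate, where
$\psi(A)=\min(A,U)/F$.

\section{Conclusion}

In a steady state of the model, the balance \eqref{eq:bal} bounds $M$ from
both sides. A centered sum over pairs gives repulsion and $M\ge1$. For
regular bit rate functions, a function of a local count gives $M\to1$ in
the fluid limit. We have not tried to optimize the speed of convergence.
Both arguments use the exponential law of the file sizes, and neither
covers files of constant size.

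\section{Appendix: Proof of Theorem 1}\label{app:rep}

The two sides of \eqref{eq:rep} are $\beta_o\gamma$ and $\mu_o$, so we may
assume that $\gamma<\infty$. In both appendices, the unit of data is
chosen so that $F=1$.

\subsection{The Torus}

Consider the potential
\[
V(\Phi)=\sum_{\{x,y\}\subset\Phi}f(x-y)\ -\ \mu_o\Phi(D),
\]
where the sum is over unordered pairs of distinct peers. Both terms are
integrable, since $\mu_o<\infty$. A birth at $z$ adds $A(z)-\mu_o$ to $V$,
and the death of $x$ removes $A(x)-\mu_o$. Dividing \eqref{eq:bal} by
$|D|$ and using $\E_0A=\mu_o$, we get
\begin{equation}\label{eq:key}
\begin{split}
\lambda(\beta_o\gamma-\mu_o)&=\beta_o\E_0\bigl[A(A-\mu_o)\bigr]\\
&=\beta_o\E_0\bigl[(A-\mu_o)^2\bigr]\ \ge\ 0.
\end{split}
\end{equation}
This is \eqref{eq:rep}. It is also \eqref{eq:var}, because
$\lambda=\beta_o\mu_o$.\eop

\subsection{The Plane}

On the plane, pairs have to be counted per unit area. For later use, we
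give them any even measurable weight $g$ with $0\le g\le f$. Define $A_g$
like $A$, with $g$ in place of $f$. Let $Q=[0,1)^2$ and
\[
X=\sum_{x\in\Phi\cap Q}\ \sum_{y\in\Phi\setminus\{x\}}g(x-y).
\]
Then $\E X\le\beta_o|Q|\mu_o<\infty$.

A pair $(x,y)$ is created by the birth of $x$ or by that of $y$. Each case
contributes $\lambda\beta_o|Q|\int g$ to the left side of \eqref{eq:bal}.
The pair disappears at rate $A(x)+A(y)$. The term $A(x)$ contributes
$\beta_o|Q|\,\E_0[AA_g]$ to the right side.

The term $A(y)$ contributes the same amount. Indeed, for
$k\in\mathbb{Z}^2$, translation invariance shows that the sum of
$g(x-y)A(y)$ over $x\in Q$, $y\in Q+k$ has the same mean as the sum over
$x\in Q-k$, $y\in Q$. Summing over $k$ turns the constraint $x\in Q$ into
$y\in Q$. Therefore
\begin{equation}\label{eq:pair}
\E_0[AA_g]=\lambda\int_D g.
\end{equation}
For $g=f$, this reads $\E_0[A^2]=\lambda\gamma=\mu_o\beta_o\gamma$, which
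is \eqref{eq:var}.\eop

Relation \eqref{eq:pair} also holds on a torus: take $Q=D$, in which case
the two terms are equal by symmetry.

\section{Appendix: Proof of Theorem 2}\label{app:fluid}

Let $f$ be regular, with constants $c$ and $R$, and fix
$0<\delta\le R/4$. Put
\[
f_\delta(z)=\inf\{f(y):\ y\ne0,\ \|y-z\|<2\delta\}.
\]
This function is even and upper semicontinuous. It is at most $f$ away
from the origin, and at least $c$ when $\|z\|<R/2$. Define
$\varepsilon\in[0,1]$ by $\int f_\delta=(1-\varepsilon)\gamma$.

Let $B$ be the open ball of radius $\delta$ centered at $0$, and let
$m=\beta_f|B|$. The normalized local density $u_z=\Phi(B+z)/m$ has mean
$M$. The first three steps below prove that
\begin{equation}\label{eq:bound}
\frac{(M-1)^2}{M}\le\frac{16\gamma}{c\pi R^2}
\left(2\sqrt\varepsilon+\frac3m\right).
\end{equation}

\subsection{A Common Rate for the Peers of $B$}

Let $\varphi(y)=|B|^{-1}\int_{B+y}f_\delta$, so that
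$\varphi\le\gamma/|B|$, and set
\[
S=\sum_{y\in\Phi}\varphi(y)=\beta_f\int_D f_\delta(z)u_z\,dz.
\]
If $x\in B$ and $y\ne x$, then $\varphi(y)\le f(y-x)$, since every point
of $B+y$ is at distance less than $2\delta$ from $y-x$. Thus, for
$x\in\Phi\cap B$,
\[
|A(x)-S|\le\sum_{y\in\Phi\setminus\{x\}}
\bigl(f(y-x)-\varphi(y)\bigr)+\frac{\gamma}{|B|}.
\]
By Campbell's formula, the sum of the right side over $x\in\Phi\cap B$ has
mean $\beta_o|B|\,\E_0A_g+\beta_o\gamma$, where
\[
g(w)=f(w)-\frac1{|B|}\int_B\varphi(x+w)\,dx.
\]
This $g$ is even, $0\le g\le f$, and $\int g=\varepsilon\gamma$. So
\eqref{eq:pair} gives
$(\E_0A_g)^2\le\E_0[A_g^2]\le\E_0[AA_g]=\lambda\gamma\varepsilon$.
Since $\lambda=\beta_f^2\gamma$, we conclude that
\begin{equation}\label{eq:err}
\frac1{\lambda|B|}\,\E\sum_{x\in\Phi\cap B}|A(x)-S|
\le M\left(\sqrt\varepsilon+\frac1m\right).
\end{equation}

\subsection{Balance in $B$}

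The function $h(u)=(u-1)/(u+1)$ satisfies $|h|\le1$ and $0\le h'\le2$ on
$[0,\infty)$. The potential $\sum_{k=1}^{\Phi(B)}h(k/m)$ is a difference
of two non-decreasing functions of $\Phi(B)$ with increments at most $1$.
So \eqref{eq:bal} applies to it, and gives
\[
\E\,h\Bigl(u_0+\frac1m\Bigr)
=\frac1{\lambda|B|}\,\E\Bigl[h(u_0)\sum_{x\in\Phi\cap B}A(x)\Bigr].
\]
We replace each $A(x)$ by $S$, at the cost given by \eqref{eq:err}. Note
that
\[
\frac{\Phi(B)\,S}{\lambda|B|}=\frac1\gamma\int_D f_\delta(z)\,u_0u_z\,dz,
\]
and that this variable is integrable by \eqref{eq:peer} and
\eqref{eq:err}. We obtain
\begin{multline*}
\frac1\gamma\int_D f_\delta(z)\,\E\bigl[h(u_0)u_0u_z\bigr]dz\\
\le\E\,h(u_0)+\frac2m+M\left(\sqrt\varepsilon+\frac1m\right).
\end{multline*}
Subtract $(1-\varepsilon)\E\,h(u_0)$ from both sides. Since $M\ge1$ and
$\varepsilon\,\E\,h(u_0)\le\sqrt\varepsilon$, the quantity
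\[
I=\frac1\gamma\int_D f_\delta(z)\,\E\bigl[h(u_0)(u_0u_z-1)\bigr]dz
\]
satisfies
\begin{equation}\label{eq:I}
I\le M\left(2\sqrt\varepsilon+\frac3m\right).
\end{equation}

\subsection{From Products to the Density}

The function $f_\delta$ is even, and $(u_0,u_{-z})$ has the law of
$(u_z,u_0)$. Hence $I$ is unchanged if $h(u_0)$ is replaced by $h(u_z)$.
Averaging the two expressions and using \eqref{eq:hJ}, we find
\[
I=\frac1\gamma\int_D f_\delta(z)\,\E\,J(u_0,u_z)\,dz.
\]
Let $K$ be the open ball of radius $R/4$ centered at $0$, and let $\bar u$
be the average of $u_z$ over $K$. Over $(y,z)\in K\times K$, the average
of $u_yu_z-1$ is $\bar u^2-1$, and that of $(1+u_y)(1+u_z)$ is
$(1+\bar u)^2$. By the Cauchy--Schwarz inequality,
\[
(\bar u^2-1)^2\le\frac{(1+\bar u)^2}{|K|^2}
\iint_{K\times K}J(u_y,u_z)\,dy\,dz.
\]
Cancel $(1+\bar u)^2$ and take expectations. We have $\E\bar u=M$, and
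$f_\delta(z-y)\ge c$ for $y,z\in K$. Since $J\ge0$, it follows that
\[
(M-1)^2\le\E\bigl[(\bar u-1)^2\bigr]\le\frac{\gamma I}{c|K|}.
\]
Together with \eqref{eq:I}, this proves \eqref{eq:bound}.

\subsection{Convergence of $M$}

The function $(M-1)^2/M$ vanishes at $1$ and is strictly increasing on
$[1,\infty)$. It is therefore enough to make the right side of
\eqref{eq:bound} small. This side does not depend on the unit of data.

In case (b), $m\to\infty$ for each fixed $\delta$. As $\delta\downarrow0$,
$f_\delta$ increases to $f$ at every continuity point, so that
$\varepsilon\to0$. Hence $M\to1$.

In case (a), put $s=2\delta/R$, so that $m=N_fs^2/4$. For UDP, we take
$c=C$. Then $f_\delta(z)=C$ for $\|z\|\le R-2\delta$, so that
$\varepsilon\le2s$. For TCP, we take $c=C/R$. Then
$f_\delta(z)\ge C/(\|z\|+2\delta)$ on the same ball, so that
\[
\varepsilon\le1-\frac1R\int_0^{R-2\delta}\frac{r\,dr}{r+2\delta}
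=s+s\ln\frac1s.
\]
In both cases, $16\gamma/(c\pi R^2)\le32$. For $N_f\ge8$ we may choose
$s=N_f^{-1/3}$. The right side of \eqref{eq:bound} is then at most a
function of $N_f$ alone, which tends to $0$.

\subsection{Law of the Latency}

Let $a_t$ be the download rate of the typical arriving peer $p$ at age
$t$, so that $\int_0^Ta_t\,dt=F_p$. For measurable $\chi\ge0$,
\[
\lambda\,\E\int_0^T\chi(a_t)\,dt=\beta_o\,\E_0\,\chi(A).
\]
This is Brumelle's extension of Little's law \cite{Bru}. To check it, sum
$\chi(A(x))$ over the peers present in $B$, and integrate over one unit of
time. Campbell's formula for the configuration shows that the result has
mean $|B|$ times the right side. Campbell's formula for the arrivals, in
$D\times\R$, shows that it has mean $|B|$ times the left side.

Take $\chi(a)=|a-\mu_o|$. With $\mu_o=1/W_o$ and Corollary~\ref{cor:M}, we
get
\begin{equation}\label{eq:lat}
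\begin{split}
\E\Bigl|F_p-\frac{T}{W_o}\Bigr|
&\le\E\int_0^T|a_t-\mu_o|\,dt\\
&=\frac{\E_0|A-\mu_o|}{\mu_o}\le\sqrt{M^2-1}.
\end{split}
\end{equation}
Now $F_p$ is exponential with mean $1$, $T/W_f=M\,T/W_o$, and $M\to1$. So
$T/W_f$ converges in law to the exponential distribution of mean $1$.\eop

\end{document}
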